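\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{On the Tradeoff Between Storage and Data-Read for Exact Node Recovery at Minimum Download}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much data must be read to recover a node of a distributed storage system exactly, when the download is held at its minimum. The system has $n$ nodes, any $k$ of which determine the data, and any node must be recoverable from any $d$ others, where $2\le k\le d\le n-1$. Shah proved that if $d\neq n-1$ and a node stores no more than it downloads, then the read must exceed the download. His theorem does not say by how much, or whether additional storage helps.

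We determine the least possible read as a function of the storage, for all these parameters. The tradeoff is piecewise linear, with $n-d$ corner points. The lower bound holds over every alphabet, and covers non-linear codes and adaptive reads. The matching codes are explicit and linear, over any finite field with at least $n$ elements and characteristic larger than $d$; their node size can be exponential in $n$. Making the read equal to the download requires $(n-1)/d$ times the storage. In contrast, twice the storage brings the read below $1.39$ times the download, whatever the values of $n$, $k$ and $d$.
\end{abstract}

\section{Introduction}
Suppose that data of $B$ symbols, from an alphabet of size $q$, is encoded across $n$ nodes that hold $\alpha$ symbols each. In the regenerating codes model~\cite{dimakis}, the contents of \textit{any} $k$ nodes must determine the data, and a lost or unavailable node must be recoverable with the help of \textit{any} $d$ other nodes. We require this recovery to be exact. Each of the $d$ helpers reads at most $\beta_R$ of its symbols, and passes $\beta_D$ symbols computed from what it has read. Throughout, we assume\footnote{The case $k=1$ is degenerate, and must be excluded from the theorem of~\cite{shah} as well: every node can store all the data, and each helper can read and pass a $1/d$ fraction of it (cf.~\cite[Remark 1]{krishnan}).} $2\le k\le d\le n-1$, and write
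\[ N=n-1,\qquad \kappa=kd-\binom{k}{2},\qquad [r]=\{1,\ldots,r\}. \]

However large $\alpha$ is, the download obeys $\beta_D\ge B/\kappa$~\cite{dimakis}. We say that a code has \textit{minimum download} if
\begin{equation} \beta_D=B/\kappa~. \label{eq:min}\end{equation}
Such a code needs $\alpha\ge d\beta_D$, and the case $\alpha=d\beta_D$ is known as the minimum bandwidth (MBR) setting. The best one can hope for on the read is $\beta_R=\beta_D$, so that helpers merely forward stored symbols. Following~\cite{shah}, we call this \textit{repair-by-transfer}; it is also known as help-by-transfer.

In the MBR setting, repair-by-transfer is possible when $d=n-1$~\cite{rbt}, and Shah~\cite[Theorem 1]{shah} proved it impossible when $d\ne n-1$. His theorem excludes the single operating point $(\alpha,\beta_R)=(d\beta_D,\beta_D)$, and he left open the problem of finding better lower and upper bounds on the read.

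Here we determine \textit{all} the operating points that are compatible with minimum download. For integers $0\le t\le N$, let
\begin{equation}
g(t)=1-\frac{\binom{N-t}{d}}{\binom{N}{d}}=1-\frac{\binom{N-d}{t}}{\binom{N}{t}}~.\label{eq:g}
\end{equation}
This is the probability that a $t$-subset and a $d$-subset of an $N$-set intersect, when either one is chosen uniformly at random. Extend $g$ linearly between consecutive integers, and put $g(x)=1$ for $x\ge N$. Our main result is that the tradeoff between storage and read under~\eqref{eq:min} is
\begin{equation}
\alpha\; g\!\left(\frac{N\beta_R}{\alpha}\right)\;\ge\; d\beta_D~.\label{eq:main}
\end{equation}
Every code with minimum download satisfies~\eqref{eq:main}, whether or not it is linear (Theorem~\ref{thm:lower}). Conversely, every rational pair $(\alpha/\beta_D,\beta_R/\beta_D)$ allowed by~\eqref{eq:main} is achieved, for a suitable data size $B$, by an explicit linear code with minimum download (Theorem~\ref{thm:codes}). The codes work over any field of size $q\ge n$ and characteristic larger than $d$, for instance any prime field of size at least $n$.

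The boundary of~\eqref{eq:main} is piecewise linear, with corner points
\[
\left(\frac{\alpha}{\beta_D},\frac{\beta_R}{\beta_D}\right)=\frac{d}{g(t)}\left(1,\frac{t}{N}\right),\qquad t=1,\ldots,n-d~.
\]
Each of the two extreme corners sharpens Shah's theorem. In the MBR setting the least read is $\frac{d(n-d)}{n-1}\beta_D$, and the least storage that permits repair-by-transfer is $(n-1)\beta_D$. The main work lies in achieving the corners in between, where a little storage saves a great deal of reading. In Table~\ref{tab:ex}, $4\%$ more storage nearly halves the read. In general, storage $2d\beta_D$ permits a read of at most $(2\ln 2)\beta_D$ (Corollary~\ref{cor:const}). For comparison, if $N=10d$, then dividing the same storage between the two extreme codes gives a read above $0.8\,d\beta_D$.

\begin{table}[t]
\centering
\caption{The corner points for $(n,k,d)=(14,10,10)$}\label{tab:ex}
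\begin{tabular}{c|rrr|rr}
$t$ & $\alpha$ & $\beta_R$ & $\beta_D$ & $\alpha/\beta_D$ & $\beta_R/\beta_D$\\ \hline
4 & 7150 & 2200 & 715 & 10.00 & 3.08\\
3 & 2860 & 660 & 285 & 10.04 & 2.32\\
2 & 780 & 120 & 75 & 10.40 & 1.60\\
1 & 130 & 10 & 10 & 13.00 & 1.00
\end{tabular}
\end{table}

We review earlier work in Section~\ref{sec:lit}, prove the lower bound in Section~\ref{sec:lower}, and construct the codes in Section~\ref{sec:codes}. Section~\ref{sec:concl} closes with the questions that remain.

\section{Related Literature}\label{sec:lit}
The closest work is~\cite{shah}. Besides the impossibility theorem, it shows that a change of basis inside each node of a product-matrix code~\cite{pm} gives repair-by-transfer for some of the nodes, or from some of the helper sets. Krishnan and Kumar~\cite{krishnan} later showed that no symbol of an MBR code with $k\ge2$ can be replicated three times, and built further MBR codes in which $d$ designated nodes are recovered without computation at the helpers. Lin and Chung~\cite{linchung} reduced the field size of repair-by-transfer codes for $d=n-1$. Fractional repetition codes~\cite{fr} obtain repair-by-transfer by prescribing the helpers. To our knowledge, the tradeoff~\eqref{eq:main} has not appeared in the literature.

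The read has been studied at length in the minimum storage setting; see, for example,~\cite{twb,yebarg}. Recently, Gao and Shum obtained codes that meet the cut-set bound with read equal to download, first for $d=n-1$~\cite{gao1} and then for general $d$ with helpers selected by the scheme~\cite{gao2}. Their repair is functional, meaning that the new node may differ from the lost one. For exact recovery, the tradeoff between storage and download has recently been determined for $k=d$~\cite{tian} and for linear codes~\cite{linear}. That tradeoff places no constraint on the read.

Several of our ingredients come from earlier work. The first two parts of the proof of Theorem~\ref{thm:lower} are a quantitative form of the entropy properties of MBR codes in~\cite{rbt}. In the MBR setting, its third part reduces to the familiar count for sparsest generator matrices of MDS codes~\cite{dau}. The second code of~\cite{shah} already attains that count when the read is averaged over the failed node.

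Our codes follow the product-matrix framework~\cite{pm}, with a skew-symmetric message matrix as in~\cite{linchung,duursmawang}. Matrices were used in place of scalars in that framework by Raviv~\cite{raviv}, in order to reduce the field size. Symbols indexed by sets of nodes appear in layered codes~\cite{layered}, and exterior powers underlie the codes of~\cite{determinant,moulin}. The redundancy that we place inside a node is that of a Johnson graph code of Duursma and Li~\cite{johnson}. The new ingredient is a family of commuting operators, together with an identity (Lemma~\ref{lem:key}) by which the product-matrix repair data can be computed from a small part of this inner code.

\section{A Lower Bound on the Read}\label{sec:lower}
We prove a bound that also applies when the download exceeds its minimum. The encoding and recovery functions are arbitrary. What a helper does may depend on the failed node and on the set of helpers. Its reads may be \textit{adaptive}, that is, each position that it reads may depend on the values it has read so far.

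We first note that for integers $0\le t<N$,
\begin{equation}
g(t+1)-g(t)=\binom{N-t-1}{d-1}\Big/\binom{N}{d}~.\label{eq:slope}
\end{equation}
Hence $g$ is concave, increases strictly on $[0,n-d]$, and equals $1$ from $n-d$ onwards.

\begin{thm}\label{thm:lower}
Let $2\le k\le d\le n-1$. Take any code, over any finite alphabet, in which any $k$ nodes determine the data and any node is exactly recoverable from any $d$ others. With $\Delta=\kappa\beta_D-B$,
\[ \alpha\; g\!\left(\frac{N\beta_R}{\alpha}\right)\ge d(\beta_D-\Delta)~. \]
In particular, every code with minimum download satisfies~\eqref{eq:main}.
\end{thm}

\begin{IEEEproof}
The argument has three parts. We first bound from below the information held by two nodes. We then deduce that what one helper passes to $d$ different nodes has entropy at least $d(\beta_D-\Delta)$. Lastly, we count the symbols that must be read to produce this much entropy.

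Let the data be uniformly distributed, let $W_i$ be the contents of node $i$, and take entropies to base $q$. Write $\beta=\beta_D$.

\textit{Part 1.} Given nodes $i\ne j$, extend them to a list of $k$ distinct nodes. For $u\ge3$, the $u$th node of the list can be recovered from its $u-1$ predecessors and $d-u+1$ further nodes. Its entropy given its predecessors is therefore at most $(d-u+1)\beta$. Since the $k$ nodes determine the data,
\[ B\le H(W_i,W_j)+\sum_{u=3}^k(d-u+1)\beta~. \]
As $\kappa=\sum_{u=1}^k(d-u+1)$, this gives
\begin{equation} H(W_i,W_j)\ge(2d-1)\beta-\Delta~.\label{eq:pair}\end{equation}

\textit{Part 2.} Fix a node $j$. For each $i\neq j$, fix a set $\cD_i$ of $d$ helpers for node $i$ that includes $j$. Let $P_i$ be everything that the nodes of $\cD_i$ pass to node $i$, and let $S_i$ be the part passed by node $j$. We claim that for every set $\cI$ of $d$ nodes other than $j$, the tuple $S_\cI=(S_i)_{i\in\cI}$ satisfies
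\begin{equation} H(S_\cI)\ge d(\beta-\Delta)~.\label{eq:out}\end{equation}

To see this, let $Q=(Q_i)_{i\in\cI}$ be the data passed when node $j$ is itself recovered from $\cI$, and fix $i\in\cI$. The variable $P_i$ contains $S_i$, and it determines $W_i$ and hence $Q_i$. Likewise, $Q$ contains $Q_i$, and it determines $W_j$ and hence $S_i$. So $(S_i,Q_i)$ is a function of $P_i$ and also a function of $Q$, which implies
\begin{align*}
H(S_i,Q_i)&\le I(P_i;Q)\\
&\le H(P_i)+H(Q)-H(W_i,W_j)\\
&\le H(S_i)+(d-1)\beta+H(Q)\\
&\qquad-(2d-1)\beta+\Delta~,
\end{align*}
where the last step uses~\eqref{eq:pair}. Thus $H(Q_i|S_i)\le H(Q)-d\beta+\Delta$ for each $i\in\cI$. It follows that
\begin{align*}
H(S_\cI)&\ge H(Q)-H(Q|S_\cI)\\
&\ge H(Q)-\textstyle\sum_{i\in\cI}H(Q_i|S_i)\\
&\ge d^2\beta-(d-1)H(Q)-d\Delta~.
\end{align*}
Since $H(Q)\le d\beta$, this proves~\eqref{eq:out}.

\textit{Part 3.} Let $R_i\subseteq[\alpha]$ be the set of positions that node $j$ reads to produce $S_i$. This set is random if the reads are adaptive. Run the reading procedures for $i\in\cI$ in a fixed order, and record the value at each position the first time that it is read. This yields a string $Z$ of length $|\bigcup_{i\in\cI}R_i|$. From $Z$, one can replay the procedures one read at a time and recognize when they have finished. Hence $Z$ determines $S_\cI$, and the possible values of $Z$ form a prefix-free set. The expected length of a prefix-free code is at least its entropy, so~\eqref{eq:out} gives
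\begin{equation}
d(\beta-\Delta)\le H(Z)\le \mathbb{E}\,\Big|\bigcup_{i\in\cI}R_i\Big|~.\label{eq:union}
\end{equation}

For $c\in[\alpha]$, let $\tau_c$ be the number of nodes $i\ne j$ with $c\in R_i$. Then $\sum_c\tau_c=\sum_{i\neq j}|R_i|\le N\beta_R$. Position $c$ lies in the union in~\eqref{eq:union} for exactly a fraction $g(\tau_c)$ of the sets $\cI$. We average~\eqref{eq:union} over $\cI$ and use that $g$ is concave and non-decreasing:
\[
d(\beta-\Delta)\le\mathbb{E}\sum_{c=1}^{\alpha}g(\tau_c)\le\alpha\, g\!\left(\frac{N\beta_R}{\alpha}\right).
\]
This is the required bound.
\end{IEEEproof}

The proof uses $\beta_R$ only as a bound on $\frac1N\sum_{i\ne j}\mathbb{E}|R_i|$. The theorem therefore also bounds the read of each individual helper, averaged over the data and over the failed node.

\begin{cor}\label{cor:ends}
For every code as in Theorem~\ref{thm:lower} that has minimum download:
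\begin{enumerate}
\item[(a)] if $\alpha=d\beta_D$, then $\beta_R\ge\frac{d(n-d)}{n-1}\beta_D$;
\item[(b)] if $\beta_R=\beta_D$, then $\alpha\ge(n-1)\beta_D$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Let $x=N\beta_R/\alpha$. In case (a), \eqref{eq:main} says that $g(x)\ge1$, so $x\ge n-d$. In case (b), it says that $g(x)\ge dx/N$. By~\eqref{eq:slope} and $d\ge2$, the slope of $g$ is $d/N$ on $[0,1]$ and strictly smaller afterwards. Since $g(0)=0$, we get $x\le1$.
\end{IEEEproof}

Either part implies~\cite[Theorem 1]{shah}. For part (a), note that $d(n-d)-(n-1)=(d-1)(n-1-d)$.

\section{Explicit Codes Meeting the Bound}\label{sec:codes}
The proof of Theorem~\ref{thm:lower} suggests that, at a corner point, every symbol of a node should be read for the same number $t$ of failed nodes. We shall index the symbols of a node by the $t$-subsets of the other nodes, and read a symbol exactly when its index contains the failed node.

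\begin{thm}\label{thm:codes}
Let $2\le k\le d\le n-1$, and let $\F$ be a field of size $q\ge n$ and characteristic larger than $d$.
\begin{enumerate}
\item[(a)] For each $t\in[n-d]$, there is a linear code $\cC_t$ over $\F$ with minimum download and
\begin{gather*}
\alpha=d\binom Nt,\qquad \beta_R=d\binom{N-1}{t-1},\\
\beta_D=\binom Nt-\binom{N-d}{t}~.
\end{gather*}
\item[(b)] For all positive rationals $\sigma,\rho$ with $\sigma g(N\rho/\sigma)\ge d$, there is a linear code over $\F$ with minimum download, $\alpha=\sigma\beta_D$ and $\beta_R\le\rho\beta_D$.
\end{enumerate}
In these codes, the positions that a helper reads depend only on its own identity and on that of the failed node.
\end{thm}

The parameters in part (a) satisfy
\begin{equation} N\beta_R=t\alpha,\qquad d\beta_D=g(t)\alpha~,\label{eq:corner}\end{equation}
and so meet~\eqref{eq:main} with equality. The codes $\cC_{n-d}$ and $\cC_1$ show that both parts of Corollary~\ref{cor:ends} are tight. We prove part (a) in the next two subsections, and part (b) in the third.

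\subsection{A family of commuting operators}
Let $\Lambda=\bigoplus_r\Lambda^r$ be the exterior algebra over $\F$ on generators $v_1,\ldots,v_N$. The space $\Lambda^r$ has a basis consisting of the products $v_T=v_{s_1}\wedge\cdots\wedge v_{s_r}$, where $T=\{s_1<\cdots<s_r\}\subseteq[N]$. For $s\in[N]$, define linear operators $\eps_s$ and $\iota_s$ on $\Lambda$ by $\eps_s y=v_s\wedge y$ and
\[ \iota_s v_T=0,\quad \iota_s(v_s\wedge v_T)=v_T\qquad (s\notin T). \]
They obey the standard relations
\begin{equation}
\begin{gathered}
\eps_s\eps_u=-\eps_u\eps_s,\qquad \iota_s\iota_u=-\iota_u\iota_s,\\
\iota_s\eps_u+\eps_u\iota_s=\delta_{su}\Id~.
\end{gathered}\label{eq:car}
\end{equation}
For $\xi\in\F^N$, put $\iota(\xi)=\sum_{s=1}^N\xi_s\iota_s$. As usual, we identify $y\in\Lambda^r$ with the alternating $r$-linear form
\[ y(\xi^{(1)},\ldots,\xi^{(r)})=\iota(\xi^{(r)})\cdots\iota(\xi^{(1)})\,y \]
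on $\F^N$. Such a form is determined by its values on the increasing $r$-tuples from any ordered basis of $\F^N$. The element $\iota(\xi)y$ is the form obtained by fixing the first argument of $y$ to be $\xi$.

Call $|T\cap[d]|$ the \textit{level} of $v_T$. The operator
\[ h=\sum_{l=1}^d\eps_l\iota_l \]
multiplies each $v_T$ by its level. Now fix $t\in[n-d]$. Let $\cA_a$ be the span of the $v_T$ with $|T|=t$ and level $a$, so that $\cA_{d+1}=0$. Define
\[ \cA=\cA_1\oplus\cdots\oplus\cA_d~. \]
Only level $0$ has been left out, so
\begin{equation} \dim\cA=\binom Nt-\binom{N-d}{t}~.\label{eq:dim}\end{equation}
Each helper will pass one element of $\cA$.

For $l\le d<s$, the operator $\iota_s\eps_l$ maps $\cA_a$ into $\cA_{a+1}$. Any two operators of this kind commute, since by~\eqref{eq:car} their four factors anticommute pairwise. For $l\in[d]$ and $\xi\in\F^N$, define the following operator on $\cA$:
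\begin{equation}
\Psi_l(\xi)=\xi_l\,\Id+\sum_{s=d+1}^N\xi_s\,\iota_s\eps_l~.\label{eq:psi}
\end{equation}
These operators are linear in $\xi$, and all of them commute with one another. Finally, let $L$ be the operator on $\cA$ that multiplies $\cA_a$ by $(a-1)!$.

The next lemma is the source of the savings in read.

\begin{lem}\label{lem:key}
There is an invertible linear map $(w_1,\ldots,w_d)\mapsto(y_1,\ldots,y_d)$ from $\cA^d$ to itself such that, for every $\xi\in\F^N$,
\begin{equation}
\sum_{l=1}^d\Psi_l(\xi)\,w_l=L\sum_{m=1}^d\eps_m\,\iota(\xi)\,y_m~.\label{eq:key}
\end{equation}
\end{lem}
\begin{IEEEproof}
The indices $l,m,u$ range over $[d]$. Define a linear map $\Theta$ on $\cA^d$ by
\[ (\Theta y)_l=\sum_m\eps_m\iota_l\,y_m~. \]
It maps each $\cA_a^d$ to itself. For $y\in\cA_a^d$, the relations~\eqref{eq:car} give
\begin{align*}
(\Theta^2y)_l&=\sum_{m,u}\eps_m\iota_l\eps_u\iota_m\,y_u\\
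&=\sum_m\eps_m\iota_m\,y_l-\sum_{m,u}\eps_m\eps_u\iota_l\iota_m\,y_u\\
&=h\,y_l-\sum_u\eps_u\,h\,\iota_l\,y_u\\
&=a\,y_l-(a-1)(\Theta y)_l~.
\end{align*}
The third line uses $\eps_m\eps_u\iota_l\iota_m=\eps_u\eps_m\iota_m\iota_l$, and the fourth uses that $\iota_ly_u$ has level $a-1$. Hence
\[ \Theta\big(\Theta+(a-1)\Id\big)=a\,\Id\quad\text{on }\cA_a^d~. \]
Since $1\le a\le d$ and the characteristic exceeds $d$, both $\Theta$ and $L$ are invertible. We may therefore define $y$ from $w$ by the equations
\begin{equation} w_l=L(\Theta y)_l~,\qquad l\in[d]~.\label{eq:wy}\end{equation}

Both sides of~\eqref{eq:key} are linear in $y$ and in $\xi$. It thus suffices to take $y\in\cA_a^d$, and $\xi$ equal to the $s$th unit vector. If $s\le d$, then~\eqref{eq:key} is~\eqref{eq:wy} with $l=s$. If $s>d$, the left side of~\eqref{eq:key} is
\begin{align*}
\sum_l\iota_s\eps_l\,w_l&=(a-1)!\sum_{l,m}\iota_s\eps_l\eps_m\iota_l\,y_m\\
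&=-(a-1)!\sum_m\iota_s\eps_m\,h\,y_m\\
&=a!\sum_m\eps_m\iota_s\,y_m~.
\end{align*}
The last sum lies in $\cA_{a+1}$. It is zero if $a=d$, and otherwise $L$ multiplies it by $a!$. In both cases we obtain the right side of~\eqref{eq:key}.
\end{IEEEproof}

We now attach operators to the nodes. Choose distinct elements $x_1,\ldots,x_n$ of $\F$, and let
\[ p_i=(x_i,x_i^2,\ldots,x_i^N)\in\F^N~. \]
The $n$ vectors $(1,p_i)$ form an invertible Vandermonde matrix. Consequently, for every $j$,
\begin{equation}
\{p_i-p_j: i\ne j\}\ \text{ is a basis of }\F^N~.\label{eq:basis}
\end{equation}
Set $\Psi_{i,0}=\Id$, and $\Psi_{i,l}=\Psi_l(p_i)$ for $l\in[d]$.

\begin{lem}\label{lem:vdm}
Let $1\le r\le d+1$, and let $\mathcal J$ be a set of $r$ nodes. Then any $z_0,\ldots,z_{r-1}\in\cA$ are determined by the $r$ sums $\sum_{l=0}^{r-1}\Psi_{j,l}\,z_l$, $j\in\mathcal J$.
\end{lem}
\begin{IEEEproof}
Suppose that all the sums vanish but not all the $z_l$ do. Let $a$ be the least level at which some $z_l$ has a non-zero component, and let $z_l^{(a)}$ be the component of $z_l$ in $\cA_a$. By~\eqref{eq:psi}, $\Psi_{j,l}$ is $x_j^l\,\Id$ plus an operator that raises the level. Taking the level-$a$ components of the sums gives $\sum_lx_j^lz_l^{(a)}=0$ for all $j\in\mathcal J$. This Vandermonde system forces every $z_l^{(a)}$ to be zero, a contradiction.
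\end{IEEEproof}

\subsection{Codes for the corner points}
We now describe $\cC_t$. The data consists of $\kappa$ elements of $\cA$. Arrange them in an array $(M_{lm})_{0\le l,m\le d}$ with
\[ M_{lm}=-M_{ml},\quad M_{ll}=0,\quad M_{lm}=0\ \text{ if } l,m\ge k~. \]
The free entries are those with $l<k$ and $l<m$, and their number is indeed $\sum_{l=0}^{k-1}(d-l)=\kappa$. Thus $B=\kappa\dim\cA$.

For nodes $i,j$ and $0\le l\le d$, define
\[ w_{j,l}=\sum_{m=0}^d\Psi_{j,m}M_{lm}~,\qquad X_{ij}=\sum_{l=0}^d\Psi_{i,l}\,w_{j,l}~. \]
Then $X_{ij}=\sum_{l,m}\Psi_{i,l}\Psi_{j,m}M_{lm}$. The operators commute and the array is skew-symmetric with zero diagonal, so
\begin{equation} X_{ij}=-X_{ji}~,\qquad X_{jj}=0~.\label{eq:skew}\end{equation}

Let $(y_{j,1},\ldots,y_{j,d})$ be the image of $(w_{j,1},\ldots,w_{j,d})$ under the map of Lemma~\ref{lem:key}. For each $m\in[d]$ and each set $\{i_1<\cdots<i_t\}$ of nodes other than $j$, node $j$ stores the symbol
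\begin{equation}
y_{j,m}\big(p_{i_1}-p_j,\ \ldots,\ p_{i_t}-p_j\big)\in\F~.\label{eq:store}
\end{equation}
This amounts to $\alpha=d\binom Nt$ symbols.

By~\eqref{eq:basis}, the stored symbols determine the forms $y_{j,m}$, and hence $w_{j,1},\ldots,w_{j,d}$. They also determine $w_{j,0}$, because $X_{jj}=0$ gives $w_{j,0}=-\sum_{l=1}^d\Psi_{j,l}w_{j,l}$. The contents of node $j$ and the tuple $(w_{j,0},\ldots,w_{j,d})$ are therefore functions of each other. We check the three requirements in turn; the first two follow the pattern of~\cite{pm}.

\textit{Recovery of the data.} Take any set $\mathcal K$ of $k$ nodes. For $l\ge k$ and $j\in\mathcal K$, we know $w_{j,l}=\sum_{m=0}^{k-1}\Psi_{j,m}M_{lm}$. Lemma~\ref{lem:vdm} with $r=k$ yields all $M_{lm}$ with $m<k\le l$, and skew-symmetry then yields those with $l<k\le m$. For $l<k$, subtracting these known terms from $w_{j,l}$ leaves $\sum_{m=0}^{k-1}\Psi_{j,m}M_{lm}$. A second use of Lemma~\ref{lem:vdm} yields the remaining entries.

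\textit{Recovery of a node.} To recover node $i$ from any set $\cD$ of $d$ other nodes, each $j\in\cD$ passes $X_{ij}\in\cA$. By~\eqref{eq:skew}, we then know
\[ X_{ji}=\sum_{l=0}^d\Psi_{j,l}\,w_{i,l} \]
for all $d+1$ nodes $j\in\cD\cup\{i\}$. Lemma~\ref{lem:vdm} with $r=d+1$ yields $(w_{i,0},\ldots,w_{i,d})$, and hence the contents of node $i$. The download per helper is $\beta_D=\dim\cA=B/\kappa$, which is the minimum, and its value is given by~\eqref{eq:dim}.

\textit{The read.} We use $X_{jj}=0$, the equality $\Psi_{i,0}=\Psi_{j,0}$, the linearity of~\eqref{eq:psi} in $\xi$, and finally Lemma~\ref{lem:key}:
\begin{align*}
X_{ij}=X_{ij}-X_{jj}&=\sum_{l=1}^d\Psi_l(p_i-p_j)\,w_{j,l}\\
&=L\sum_{m=1}^d\eps_m\,\iota(p_i-p_j)\,y_{j,m}~.
\end{align*}
So node $j$ needs only the $d$ forms $\iota(p_i-p_j)y_{j,m}$. By~\eqref{eq:basis}, these are determined by the values
\[ y_{j,m}\big(p_i-p_j,\ p_{i_2}-p_j,\ \ldots,\ p_{i_t}-p_j\big) \]
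for nodes $i_2<\cdots<i_t$ other than $j$. Such a value is zero if $i\in\{i_2,\ldots,i_t\}$. Otherwise it is, up to sign, a stored symbol~\eqref{eq:store} whose index set contains $i$. Node $j$ reads just these $d\binom{N-1}{t-1}$ symbols. This proves Theorem~\ref{thm:codes}(a).

\subsection{Codes for the remaining points}
Let $\sigma,\rho$ be as in Theorem~\ref{thm:codes}(b), and put $\tau=\min\{N\rho/\sigma,\,n-d\}$. Then $g(\tau)=g(N\rho/\sigma)\ge d/\sigma$. Write $\tau=(1-\lambda)(t-1)+\lambda t$, where $t=\lceil\tau\rceil\in[n-d]$ and $\lambda\in(0,1]$ is rational. Let $\cC_0$ be the trivial code in which each node holds one zero symbol, with no data, read or download. It satisfies~\eqref{eq:min}, and also~\eqref{eq:corner} with $t=0$.

Choose a sufficiently divisible integer $\alpha'$. Fill $(1-\lambda)\alpha'$ symbols of each node with copies of $\cC_{t-1}$, and $\lambda\alpha'$ symbols with copies of $\cC_t$, every copy encoding its own data. The combined code has minimum download. By~\eqref{eq:corner} and the linearity of $g$ on $[t-1,t]$, it has $N\beta_R=\tau\alpha'$ and $d\beta_D=g(\tau)\alpha'$. Hence
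\[ \frac{\alpha'}{\beta_D}=\frac{d}{g(\tau)}\le\sigma~,\qquad\frac{\beta_R}{\beta_D}\le\frac{\tau\sigma}{N}\le\rho~. \]
We may assume that $\sigma\beta_D$ is an integer, and pad each node with zeros to that size. This completes the proof of Theorem~\ref{thm:codes}.

One consequence is that any fixed fraction of additional storage keeps the read within a constant factor of the download.

\begin{cor}\label{cor:const}
Under the assumptions of Theorem~\ref{thm:codes}, for every rational $\eta>0$ there is a linear code with minimum download, $\alpha=(1+\eta)d\beta_D$ and
\[ \beta_R\le(1+\eta)\ln\!\left(1+1/\eta\right)\beta_D~. \]
\end{cor}
\begin{IEEEproof}
Define $\theta\in(0,1)$ by $(1-\theta)^d=\eta/(1+\eta)$, so that $d\theta<\ln(1+1/\eta)$. Form a random subset of $[N]$ by including each element independently with probability $\theta$, and let $Y$ be its size. The probability that it meets $[d]$ is $\mathbb{E}\,g(Y)=1-(1-\theta)^d=1/(1+\eta)$. By concavity, $g(N\theta)\ge1/(1+\eta)$. Now apply Theorem~\ref{thm:codes}(b) with $\sigma=(1+\eta)d$ and any rational $\rho$ between $\sigma\theta$ and $(1+\eta)\ln(1+1/\eta)$.
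\end{IEEEproof}

If all quantities are counted in bits, as in~\cite{shah}, the tradeoff is attained in the limit. For a large integer $b$, Bertrand's postulate provides a prime $q\ge n$ with $2^{b-1}<q<2^b$. Represent each element of $\F$ by $b$ bits, and let each data symbol carry $b-1$ bits. Relative to the size of the data, the storage, read and download of our codes then grow only by the factor $b/(b-1)$. Conversely, suppose that a sequence of binary codes has $\kappa\beta_D/B\to1$, and that $(\alpha/\beta_D,\beta_R/\beta_D)$ converges. Then $\Delta/\beta_D\to0$, so by Theorem~\ref{thm:lower} and the continuity of $g$, the limit satisfies~\eqref{eq:main}.

\section{Conclusions}\label{sec:concl}
For exact recovery at minimum download and all $2\le k\le d\le n-1$, we have shown that storage and read are governed by~\eqref{eq:main}. The bound applies to arbitrary codes. It is met by explicit linear codes over fields of size at least $n$ and characteristic larger than $d$, and it is approached arbitrarily closely by binary codes. The impossibility theorem of~\cite{shah} is the statement that one particular point lies outside this region.

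Three questions remain. We do not know whether all the corner points can be met exactly in characteristic two, since Lemma~\ref{lem:key} divides by the level. The code $\cC_t$ stores $d\binom{n-1}{t}$ symbols per node, which is polynomial in $n$ for fixed $t$ but can be exponential in general, and we do not know how far this can be reduced. Finally, we have shown Theorem~\ref{thm:lower} to be tight only at minimum download, and have not determined the least read for larger downloads.

\begin{thebibliography}{99}

\bibitem{dimakis} A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp. 4539--4551, 2010.

\bibitem{shah} N.~B. Shah, ``On minimizing data-read and download for storage-node recovery,'' \emph{IEEE Commun. Lett.}, vol.~17, no.~5, pp. 964--967, 2013.

\bibitem{krishnan} M.~N. Krishnan and P.~V. Kumar, ``On MBR codes with replication,'' arXiv:1601.08190.

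\bibitem{rbt} N.~B. Shah, K.~V. Rashmi, P.~V. Kumar, and K.~Ramchandran, ``Distributed storage codes with repair-by-transfer and nonachievability of interior points on the storage-bandwidth tradeoff,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, pp. 1837--1852, 2012.

\bibitem{pm} K.~V. Rashmi, N.~B. Shah, and P.~V. Kumar, ``Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp. 5227--5239, 2011.

\bibitem{linchung} S.-J. Lin and W.-H. Chung, ``Novel repair-by-transfer codes and systematic exact-MBR codes with lower complexities and smaller field sizes,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol.~25, no.~12, pp. 3232--3241, 2014.

\bibitem{fr} S.~El~Rouayheb and K.~Ramchandran, ``Fractional repetition codes for repair in distributed storage systems,'' in \emph{Proc. Allerton Conf.}, 2010, pp. 1510--1517.

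\bibitem{twb} I.~Tamo, Z.~Wang, and J.~Bruck, ``Access vs. bandwidth in codes for storage,'' arXiv:1303.3668.

\bibitem{yebarg} M.~Ye and A.~Barg, ``Explicit constructions of optimal-access MDS codes with nearly optimal sub-packetization,'' arXiv:1605.08630.

\bibitem{gao1} M.~Gao and K.~W. Shum, ``Regenerating codes with minimal disk I/O cost achieving optimal tradeoff between storage and repair bandwidth,'' arXiv:2601.09300.

\bibitem{gao2} M.~Gao and K.~W. Shum, ``Access-optimal functional-repair regenerating codes,'' arXiv:2612.12948.

\bibitem{tian} C.~Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189.

\bibitem{linear} ``Exact storage--repair-bandwidth tradeoff for linear exact-repair regenerating codes,'' arXiv:2612.41270.

\bibitem{dau} S.~H. Dau, W.~Song, Z.~Dong, and C.~Yuen, ``Balanced sparsest generator matrices for MDS codes,'' arXiv:1301.5108.

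\bibitem{duursmawang} I.~Duursma and H.-P. Wang, ``Multilinear algebra for minimum storage regenerating codes,'' arXiv:2006.16998.

\bibitem{raviv} N.~Raviv, ``Asymptotically optimal regenerating codes over any field,'' arXiv:1609.06420.

\bibitem{layered} C.~Tian, B.~Sasidharan, V.~Aggarwal, V.~A. Vaishampayan, and P.~V. Kumar, ``Layered exact-repair regenerating codes via embedded error correction and block designs,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, 2015.

\bibitem{determinant} M.~Elyasi and S.~Mohajer, ``Determinant coding: A novel framework for exact-repair regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, 2016.

\bibitem{moulin} I.~Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~5, no.~3, 2021.

\bibitem{johnson} I.~Duursma and X.~Li, ``Johnson graph codes,'' arXiv:1912.10388.

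\end{thebibliography}

\end{document}
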